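\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathtools}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bPhi}{\bar\Phi}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE \bf
Dimension-Free Near-Convexity of Rare Bilinear Chance Constraints under Centered Gaussian Uncertainty
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scenario methods reach a small violation level $\varepsilon$ by replacing a nonconvex chance constraint with a conservative convex one. We show that for $m$ joint bilinear constraints with constant right-hand sides and centered Gaussian uncertainty, the original problem is already nearly convex. In every dimension, its feasible set is convex up to a relative change in $\varepsilon$ of order $\min\{\log m/\log(1/\varepsilon),\, m^2\varepsilon^{c_0/\log m}\}$, where $c_0>0$ is an absolute constant. The classical argument for exact convexity needs $\varepsilon$ exponentially small in the dimension or in $m$. When the covariance is known, a stochastic gradient method solves the problem globally, up to the second error term and a chosen tolerance, with a sample size that is quadratic in $\log(1/\varepsilon)$. The order of the exponent $1/\log m$ is optimal: for an absolute constant $C$, minimizing the violation probability to relative error $\varepsilon^{C/\log m}$ is NP-hard. The main tool is a new bound on how fast the Gaussian measure of a polyhedron can grow under scaling.
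\end{abstract}

\section{Introduction}\label{sec:intro}

A chance constraint asks that a design fail with probability at most $\varepsilon$. When several inequalities must hold jointly, the set of such designs is generally nonconvex, and it is customary to solve a convex substitute. The scenario approach~\cite{CC06,CGP09} imposes the inequalities on a random sample. Analytical substitutes use the union bound or the conditional value-at-risk (CVaR)~\cite{NS07}.

High reliability makes the scenario approach expensive, since its sample size is proportional to $1/\varepsilon$. For joint bilinear constraints, Choi, Deo, Lagoa and Subramanyam~\cite{CDLS24} proposed dividing the right-hand sides by $s\geq1$. This lowers the sample size to order $\varepsilon^{-s^{-\alpha}}$, where $\alpha$ is a tail index, and their guarantee bounds the violation probability by $\varepsilon^{1+o(1)}$. In their experiments the designs are safer than requested and more costly, and the gap tends to widen with $s$. This raises a basic question about their model. How much conservatism is actually necessary, and can the original problem be solved to global optimality when $\varepsilon$ is small?

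We study this question for $m$ bilinear constraints with constant right-hand sides and centered Gaussian uncertainty. Our main result says that, in the region relevant at level $\varepsilon$, the violation probability lies above each of its tangent planes up to an error $\eta\varepsilon$, where
\begin{equation}\label{eq:eta}
\eta \coloneqq C_0\, m^2\,\varepsilon^{c_0/\log m}
\end{equation}
and $C_0,c_0>0$ are absolute constants. The bound does not involve the number of design variables, the dimension of the uncertainty, or the correlations among the constraints. Consequently, every Karush--Kuhn--Tucker (KKT) point at level $\varepsilon$ costs no more than the global optimum at level $(1-\eta)\varepsilon$. Given the covariance, we compute a design of comparable quality with a sample size quadratic in $\log(1/\varepsilon)$. We also construct instances that are nonconvex at relative scale $\varepsilon^{C/\log m}$, and we prove that optimizing to this accuracy is NP-hard. Thus $\log(1/\varepsilon)\asymp\log^2m$ is the scale at which relative errors polynomially small in $m$ become attainable. A simpler argument shows that the nonconvexity already tends to zero when $\log(1/\varepsilon)/\log m\to\infty$, and our instances show that no fixed polynomial bound on $\varepsilon$ suffices for this.

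Here constraint scaling is a tool of the proof. We bound the logarithmic derivative in $s$, at $s=1$, of the Gaussian measure of $sF$ by $O(\log m\cdot\log(e/p))$, for every polyhedron $F$ with $m$ faces and measure $p$. Bounds of order $\sqrt{\log m}$ for the surface area are due to Nazarov (see~\cite{KOS08}), and the derivative of the measure itself was bounded by $O(\log m)$ in~\cite{DNS24}. Dividing such a bound by $p$ loses a factor $1/p$, whereas we need $\log(e/p)$. Our inequality can be viewed as a Gaussian counterpart of the satisfiability coding lemma~\cite{PPZ99}.

Exact convexity is known for one Gaussian inequality and for symmetric log-concave generalizations~\cite{LLS05}, for two-sided Gaussian inequalities~\cite{LBV15}, and for log-concave right-hand sides~\cite{P95}. For joint constraints with random coefficients, the closest results concern eventual convexity, either with independent rows~\cite{HS08} or through a spherical-radial decomposition~\cite{vAM19}. For our model, the latter method needs $\varepsilon$ exponentially small in the dimension or in $m$. We apply the same decomposition in suitably chosen planes. A second line of work fixes an instance and lets $\varepsilon\to0$. For light tails, CVaR then attains the optimal cost to first order~\cite{BJZ24,DM25}, a criterion that does not detect constant factors in the violation level. Decision scaling~\cite{CDLS26} strengthens the guarantee of~\cite{CDLS24} to feasibility below an unspecified threshold and adds cost bounds. Sampling from modified distributions gives feasibility with $\mathrm{poly}(\log(1/\varepsilon))$ scenarios~\cite{NS06} and constant-factor approximations for power-law tails~\cite{BZZ20}. To our knowledge, no earlier result for this model gives a relative error in the violation level that tends to zero, uniformly over dimensions and correlations, while $\log(1/\varepsilon)$ is polylogarithmic in $m$.

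Section~\ref{sec:problem} describes the model and the classical convexity argument. Section~\ref{sec:results} states the positive results and the algorithm, and Section~\ref{sec:limits} gives the lower bounds. All proofs are in the Appendix.

\emph{Notation.} The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bPhi=1-\Phi$. The vector $\zeta$ is standard normal, its law is $\gamma$, and $|\cdot|$ is the Euclidean norm. Logarithms are natural. We write $a\lesssim b$ if $a\leq Cb$ for an absolute constant $C$.

\section{Problem Description and Background}\label{sec:problem}

The model of~\cite{CDLS24} is
\begin{equation}\label{eq:ccp}\tag{$\mathrm{CCP}_\varepsilon$}
\min_{x\in X}\; c(x)\quad\text{s.t.}\quad V(x)\leq\varepsilon,
\end{equation}
where $X\subset\RR^n$ is compact and convex, $c:\RR^n\to\RR$ is convex, $A^{(i)}\in\RR^{n\times d}$, and
\[
V(x)\coloneqq\PP\Big(\max_{i=1,\ldots,m}x^\top A^{(i)}\xi>1\Big).
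\]
Its optimal value is $c^*(\varepsilon)$, which is $+\infty$ if the problem is infeasible. Except in Corollary~\ref{cor:mix}, we assume the following.

\begin{assumption}\label{ass:gauss}
The uncertainty is $\xi=\Sigma^{1/2}\zeta$ for a positive semidefinite matrix $\Sigma$.
\end{assumption}

Fixing one coordinate of $x$ at $1$ allows the coefficients of $\xi$ to be affine in the design. This covers, for example, the design of linear disturbance feedback around a fixed, strictly feasible nominal trajectory. It does not cover right-hand sides that depend on $x$.

Throughout, $0<\varepsilon\leq1/50$. We take $m,d\geq3$, repeating constraints and adding unused coordinates if necessary. Define
\[
\ell=\log m,\qquad L=\log(1/\varepsilon),\qquad t=\bPhi^{-1}(\varepsilon).
\]
Standard tail bounds give $t\geq2$, $L\leq t^2\leq2L$, and $r\bPhi(r)\leq\varphi(r)\leq2r\bPhi(r)$ for $r\geq1$. Let
\[
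v_i(x)=\Sigma^{1/2}A^{(i)\top}x,\qquad \sigma(x)=\max_i|v_i(x)|,
\]
and let $v(x)\in\RR^{md}$ collect the $v_i(x)$. Since $V(x)\geq\bPhi(1/\sigma(x))$, every feasible design lies in the convex set $\{\sigma\leq1/t\}$.

\subsection{Overview of the Radial Convexity Argument}

Conditioning on the direction $\theta=\zeta/|\zeta|$ gives
\[
V(x)=\EE\,\Psi\big(\max_i v_i(x)^\top\theta\big),\qquad \Psi(u)=\PP(u|\zeta|>1).
\]
For $u=1/r>0$, the derivative $\Psi'(u)$ is proportional to $r^{d+1}e^{-r^2/2}$. Hence $\Psi$ is convex and nondecreasing for $u\leq(d+1)^{-1/2}$, and \eqref{eq:ccp} is convex when $\varepsilon\leq\bPhi(\sqrt{d+1})$. This is the mechanism used in~\cite{vAM19}. Along a line of designs, $d$ may be replaced by $\min\{d,2m\}$. With $d=m=100$, the condition still requires $\varepsilon<10^{-23}$.

\section{Near-Convexity and the Proposed Method}\label{sec:results}

Fix $x$ and write $v_i=v_i(x)$. Let
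\[
\mathcal C_i(x)=\{z\in\RR^d: v_j^\top z\leq v_i^\top z\text{ for all }j\},
\]
except that $\mathcal C_i(x)=\emptyset$ if $v_i=v_j$ for some $j<i$. These cones partition $\RR^d$ up to null sets. Define $g(x)\in\RR^{md}$ by
\begin{equation}\label{eq:grad}
g_i(x)=\frac{\varphi(1/|v_i|)}{|v_i|}\,
\EE\big[\zeta\,\mathbf 1\{\zeta\in\mathcal C_i(x)\}\,\big|\,v_i^\top\zeta=1\big],
\end{equation}
with $g_i(x)=0$ if $v_i=0$. The conditional law here is that of $\zeta+(1-v_i^\top\zeta)v_i/|v_i|^2$. The vector $g$ is the gradient of $V$ with respect to $v$ wherever that gradient exists; see~\cite{HM12} for formulas of this kind.

\begin{theorem}[Approximate tangent inequality]\label{thm:tangent}
There are absolute constants $C_0,c_0>0$ such that, under Assumption~\ref{ass:gauss}, for all $T\geq2$ and all $x,y$ with $\sigma(x),\sigma(y)\leq1/T$,
\begin{align}
V(y)\geq{}&V(x)+g(x)^\top\big(v(y)-v(x)\big)\nonumber\\
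&-C_0m^2e^{-c_0T^2/\ell}\,\bPhi(T).\label{eq:tangent}
\end{align}
For $T=t$, the subtracted term is at most $\eta\varepsilon$, with $\eta$ as in~\eqref{eq:eta}.
\end{theorem}

To see what this means for local solvers, suppose that $V(x)=\varepsilon$ and that $x$ is a KKT point, in the sense that it minimizes $c(y)+\lambda g(x)^\top v(y)$ over $y\in X$ for some $\lambda\geq0$. If $y\in X$ and $V(y)\leq(1-\eta)\varepsilon$, then \eqref{eq:tangent} gives $g(x)^\top v(y)\leq g(x)^\top v(x)$, so $c(y)\geq c(x)$. Therefore
\[
c^*(\varepsilon)\leq c(x)\leq c^*((1-\eta)\varepsilon).
\]

The error $\eta$ is small once $L$ exceeds a large multiple of $\ell^2$. The next statement also covers larger violation levels.

\begin{theorem}[Near-convexity of the feasible set]\label{thm:hull}
Under Assumption~\ref{ass:gauss}, suppose that $\eta_*\coloneqq\min\{128\ell/L,\,\eta\}<1$. Then
\[
\operatorname{conv}\{x:V(x)\leq(1-\eta_*)\varepsilon\}\subseteq\{x:V(x)\leq\varepsilon\}.
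\]
\end{theorem}

The first bound comes from a CVaR constraint at an adjusted level. Matching CVaR to a quantile in this way is the idea behind~\cite{LW23}.

Algorithm~\ref{alg} exploits Theorem~\ref{thm:tangent}. It applies projected stochastic gradient descent~\cite{NJLS09} to the true violation probability, subject to a cost budget $\bar c$.

\begin{algorithm}[!ht]
\caption{Risk minimization under a cost budget}\label{alg}
\KwIn{Level $\varepsilon$, covariance $\Sigma$, budget $\bar c$, tolerance $\delta\in(0,1)$}
\KwOut{A design $\hat x\in X$ with $c(\hat x)\leq\bar c$}
Set $Y=\{x\in X:c(x)\leq\bar c,\ \sigma(x)\leq1/t\}$; stop if $Y=\emptyset$, and otherwise pick $x_1\in Y$\\
Set $R=2\sqrt m/t$, $G=2\varepsilon t^2\sqrt{m(t^2+d)}$ and $N=\lceil16m^2t^2(t^2+d)/\delta^2\rceil$\\
\For{$k=1,\ldots,N$}{
Draw one $\zeta$ and form the one-sample estimate $\hat g_k$ of~\eqref{eq:grad} at $x_k$\\
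Let $x_{k+1}$ minimize $\big|v(x)-v(x_k)+\frac{R}{G\sqrt N}\hat g_k\big|^2$ over $x\in Y$
}
Return $\hat x$ chosen uniformly from $x_1,\ldots,x_N$
\end{algorithm}

\begin{theorem}[Global optimality]\label{thm:alg}
Let Assumption~\ref{ass:gauss} hold with $\Sigma$ known.

(i) If $\bar c\geq c^*(\varepsilon)$, then Algorithm~\ref{alg} uses $N=O(m^2L(L+d)/\delta^2)$ samples and convex projections, and
\[
\EE V(\hat x)\leq\min_{x\in X,\ c(x)\leq\bar c}V(x)+(\eta+\delta)\varepsilon.
\]

(ii) Suppose that $\varepsilon'=(1-2\eta-4\delta)\varepsilon$ is positive, that $c^*(\varepsilon')<\infty$, and that $c(X)$ lies in a known interval of length $\Delta$. Fix an integer $b\geq1$ and $\beta\in(0,1)$. Bisection on $\bar c$ yields, with probability at least $1-\beta$, a design $\hat x\in X$ with
\[
V(\hat x)\leq\varepsilon,\qquad c(\hat x)\leq c^*(\varepsilon')+2^{-b}\Delta.
\]
It uses $O(bN\log^2(2b/\beta))$ convex projections and samples. Each sample is Gaussian, possibly conditioned on one half-space.
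\end{theorem}

Near-convexity extends to Gaussian mixtures whose linear forms obey a scaling law of the type used in~\cite{CDLS24}.

\begin{corollary}[Mixtures]\label{cor:mix}
Let $\xi=B\zeta$, where the random matrix $B$ is independent of $\zeta$. Suppose that, for some $s\geq1$ with $L\geq4s^2$ and all $w\in\RR^d$,
\begin{equation}\label{eq:scalinglaw}
\PP(w^\top\xi>1)\leq\varepsilon\ \Longrightarrow\ \PP(w^\top\xi>s)\leq\varepsilon^3.
\end{equation}
Then every $x\in\operatorname{conv}\{V\leq\varepsilon\}$ satisfies
\[
V(x)\leq\big(1+2C_0m^2\varepsilon^{c_0/(s^2\ell)}+(n+1)m\varepsilon\big)\varepsilon.
\]
\end{corollary}

If the mixture is log-concave, then \eqref{eq:scalinglaw} holds with $s=4$, because the log-concave tail of $w^\top\xi$ is at most $\frac12(2\varepsilon)^4$ at the point $4$. The densities proportional to $e^{-|z|^\alpha}$, $0<\alpha\leq2$, are Gaussian mixtures~\cite{ENT18}. The corollary therefore covers independent coordinates with these densities for $1\leq\alpha\leq2$. It also covers elliptical mixtures with such marginals for all $0<\alpha\leq2$, if $s^\alpha>3$ and $\varepsilon$ is below a threshold that depends only on $s$ and $\alpha$.

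\section{Limits of Convexity and Tractability}\label{sec:limits}

The error in Theorem~\ref{thm:tangent} cannot be removed.

\begin{theorem}[Lower bounds]\label{thm:lower}
There is an absolute constant $C_2$ with the following property. Fix integers $K_0\geq1$ and $K_1\geq0$, and let $K=K_0(\log m)^{K_1}$. Consider instances with $\Sigma=I$, rational data, a polytope $X$, and $0<V\leq m^{-K}$ on $X$.

(i) For infinitely many $m$, such an instance has two designs with the same violation probability $\varepsilon$ whose midpoint has violation probability at least $(1+e^{-C_2K})\varepsilon$.

(ii) On such instances, it is NP-hard to find $x\in X$ with $V(x)\leq(1+e^{-C_2K})\min_XV$.
\end{theorem}

When $\varepsilon\leq m^{-K}$, we have $e^{-C_2K}\geq\varepsilon^{C_2/\log m}$. The exponent in~\eqref{eq:eta} thus has the optimal order. Taking $K_1=0$ shows that the nonconvexity need not vanish under any fixed polynomial bound on $\varepsilon$. Larger $K_1$ shows that no quasi-polynomial bound guarantees exact convexity.

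Two limitations remain. For $\ell\ll L\ll\ell^2$, we prove that the nonconvexity vanishes, but our upper bound $O(\ell/L)$ does not match the lower bound $e^{-O(L/\ell)}$. Also, the constant $c_0$ obtained below is very small, so \eqref{eq:eta} identifies a rate but is not a useful numerical certificate at customary violation levels. We report no numerical experiments.

\appendix

Theorem~\ref{thm:tangent} rests on the following lemma. The polyhedron in it need not be bounded or contain the origin.

\begin{lemma}\label{lem:scale}
There is an absolute constant $C_1$ such that, if $F$ is an intersection of at most $m$ closed half-spaces in any dimension, $m\geq3$, and $p=\gamma(F)>0$, then
\[
\frac{d}{ds}\gamma(sF)\Big|_{s=1}\leq C_1\,(\log m)\,p\log(e/p).
\]
\end{lemma}

\begin{proof}
Let $d$ denote the dimension of the ambient space, and put $D=\log(1/p)$. Write $\EE_F$ for expectation over $\zeta$ conditioned on $F$. This conditional law has relative entropy $D$ with respect to $\gamma$. Let $z$ be its mean and $e_1,\ldots,e_d$ the eigenvalues of its covariance. Since Gaussians maximize entropy for a given covariance,
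\[
2D\geq|z|^2+\sum_i(e_i-1-\log e_i).
\]
In particular,
\begin{equation}\label{eq:entropy}
|z|^2\leq2D,\qquad \#\{i:e_i\leq1/4\}\leq4D.
\end{equation}

The mean is an interior point, so we can write $F=z+H$ with $H=\{y:a_j^\top y\leq1,\ j\leq m\}$. Put $y=\zeta-z$. Differentiation under the integral gives
\[
\frac1p\frac{d}{ds}\gamma(sF)\Big|_{s=1}=d-\EE_F|\zeta|^2\leq d-\EE_F[\zeta^\top y]\eqqcolon\Theta.
\]
Set $\kappa=6\ell$ and $h=1/(768\kappa)$. Let $\pi(y)$ be the Euclidean projection of $y$ onto $(1-h)H$, and let $w=y-\pi(y)$.

\noindent\emph{Step 1: Reduction to the projection.}
For a Lipschitz vector field $Z$, the divergence theorem shows that $p\,\EE_F[\operatorname{div}Z-\zeta^\top Z]$ is the Gaussian-weighted outward flux of $Z$ through $\partial F$. On the face $a_j^\top y=1$, we have $a_j^\top w\geq h=h\,a_j^\top y$. Comparing the fields $w$ and $hy$ therefore gives
\[
h\Theta\leq\EE_F[\operatorname{div}w-\zeta^\top w].
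\]
The field $w$ is the $1$-Lipschitz gradient of a convex function. Hence $\zeta\mapsto\zeta+w$ is injective, and $0\preceq\nabla w\preceq I$ almost everywhere. The image of $F$ has Gaussian measure at most one, so
\[
p\,\EE_F\big[\det(I+\nabla w)\,e^{-\zeta^\top w-|w|^2/2}\big]\leq1.
\]
Jensen's inequality and $\log\det(I+\nabla w)\geq\frac12\operatorname{div}w$ yield
\[
\EE_F[\operatorname{div}w]\leq2D+\EE_F[2\zeta^\top w+|w|^2].
\]
We have $z^\top w\leq D+|w|^2/2$ by~\eqref{eq:entropy}, and $|w|^2\leq y^\top w$ because $0\in H$. It follows that
\begin{equation}\label{eq:step1}
h\Theta\leq3D+\tfrac52\,\EE_F[y^\top w].
\end{equation}

Now fix $\zeta\in F$ with $w\neq0$. The optimality conditions for the projection give $w=\mu b$, where $\mu>0$ and $b=\sum_j\lambda_ja_j$ is a convex combination of normals active at $\pi(y)$. Then $b^\top y=1-h+\mu|b|^2$, while $b^\top y\leq1$. Thus
\begin{equation}\label{eq:b}
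b^\top y\geq1-h,\qquad y^\top w\leq\mu\leq h/|b|^2.
\end{equation}
The next two steps bound $|b|$ from below.

\noindent\emph{Step 2: The active normals are close to a small subspace.}
Let $\tau=1-(1-h)^2\in[h,2h]$. Put $\tilde\zeta=(1-h)\zeta+\sqrt\tau\,\zeta'$ for an independent standard normal $\zeta'$, and define, for every $\zeta$,
\[
D_\zeta=-\log\PP(\tilde\zeta\in F\mid\zeta).
\]
The transition operator from $\zeta$ to $\tilde\zeta$ is $Q^2$, where $Q$ is an Ornstein--Uhlenbeck operator and is self-adjoint in $L^2(\gamma)$. With $f=Q\mathbf 1_F$, two applications of Jensen's inequality give
\[
\int_F\log Qf\,d\gamma\geq\int_FQ\log f\,d\gamma=\int f\log f\,d\gamma\geq p\log p.
\]
Hence
\begin{equation}\label{eq:Dzeta}
\EE_F D_\zeta\leq D.
\end{equation}

Keep $\zeta$ fixed and condition $\zeta'$ on $\tilde\zeta\in F$. Let $z'$ be its conditional mean, and let $E$ be the span of the eigenvectors of its conditional covariance with eigenvalues at most $1/4$. As in~\eqref{eq:entropy}, $|z'|^2\leq2D_\zeta$ and $\dim E\leq4D_\zeta$.

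The slack $1-a_j^\top(\tilde\zeta-z)$ is a nonnegative log-concave random variable. Its standard deviation is therefore at most its mean $\bar s_j>0$~\cite{BP65}. That standard deviation is also at least $\frac12\sqrt\tau\dist(a_j,E)$. Consequently,
\[
\dist(a_j,E)\leq\delta_j\coloneqq2\bar s_j/\sqrt\tau.
\]
Since $\tilde\zeta-z=(1-h)y-hz+\sqrt\tau\,\zeta'$, inequality~\eqref{eq:b} gives
\[
\sum_j\lambda_j\bar s_j\leq\tau+\sqrt\tau\,|b|\,(|z|+|z'|).
\]
Thus $\bar\delta\coloneqq\sum_j\lambda_j\delta_j$ satisfies
\begin{equation}\label{eq:deltabar}
\bar\delta^2\leq24h+24|b|^2(D+D_\zeta).
\end{equation}

\noindent\emph{Step 3: Using the number of faces.}
For $S\subseteq\{1,\ldots,m\}$, let $P_S$ be the orthogonal projection onto the span of $\{a_j:j\in S\}$, and define
\[
\Lambda(\zeta)=\max_S\big(|P_S\zeta|^2-\kappa|S|\big)\geq0.
\]
Under $\gamma$ we have $\EE e^{|P_S\zeta|^2/4}\leq2^{|S|/2}$. Summing over $S$ gives $\EE e^{\Lambda/4}\leq(1+\sqrt2\,m^{-3/2})^m\leq e$. By Jensen's inequality,
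\begin{equation}\label{eq:Lambda}
\EE_F\Lambda\leq4(1+D).
\end{equation}

Let $M=\sum_j\omega_ja_ja_j^\top$ with $\omega_j\geq0$, and let $\widehat M=M(I+M)^{-1}$. Choose a random set $S$ with probability proportional to $\prod_{j\in S}\omega_j$ times the Gram determinant of $(a_j)_{j\in S}$. Then
\[
\EE_S|P_S\zeta|^2=\zeta^\top\widehat M\zeta,\qquad \EE_S|S|=\tr\widehat M.
\]
These are known determinantal sampling identities~\cite{DKM20}. They follow by expanding $\det(I+M+u\zeta\zeta^\top)$ and $\det(I+uM)$ with the Cauchy--Binet formula and differentiating at $u=0$ and $u=1$, respectively. Hence, for all weights,
\begin{equation}\label{eq:dpp}
\zeta^\top\widehat M\zeta\leq\kappa\tr\widehat M+\Lambda(\zeta).
\end{equation}

Take $\omega_j=\lambda_j\bar\delta/(|b|^2\delta_j)$. Using $\widehat M\preceq I$ on $E$ and $\widehat M\preceq M$ on $E^\perp$, we obtain
\[
\tr\widehat M\leq\dim E+\sum_j\omega_j\delta_j^2\leq4D_\zeta+\bar\delta^2/|b|^2.
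\]
Put $\zeta_0=(I+M)^{-1}\zeta$, so that $\zeta^\top\widehat M\zeta=|\zeta-\zeta_0|^2+\zeta_0^\top M\zeta_0$. Since $\sum_{\lambda_j>0}\lambda_j^2/\omega_j=|b|^2$, the Cauchy--Schwarz inequality gives $(b^\top\zeta_0)^2\leq|b|^2\zeta_0^\top M\zeta_0$. Therefore $(b^\top\zeta)^2\leq2|b|^2\zeta^\top\widehat M\zeta$. Combining this with \eqref{eq:entropy}, \eqref{eq:b}, \eqref{eq:deltabar} and~\eqref{eq:dpp},
\begin{align*}
\tfrac14&\leq(b^\top y)^2\leq2(b^\top\zeta)^2+4D|b|^2\\
&\leq4\kappa\bar\delta^2+|b|^2(16\kappa D_\zeta+4\Lambda+4D)\\
&\leq96\kappa h+|b|^2\big(112\kappa(D+D_\zeta)+4\Lambda\big).
\end{align*}
As $96\kappa h=1/8$, inequality~\eqref{eq:b} now gives
\[
y^\top w\leq\tfrac76(D+D_\zeta)+\Lambda/(24\kappa).
\]
This also holds when $w=0$. By \eqref{eq:Dzeta} and~\eqref{eq:Lambda}, $\EE_F[y^\top w]\leq3(1+D)$. Finally, \eqref{eq:step1} yields $\Theta\leq11(1+D)/h\lesssim\ell(1+D)$.
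\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:tangent}.}
Fix the cones $\mathcal C_i=\mathcal C_i(x)$ and define $G_i(w)=\PP(\zeta\in\mathcal C_i,\ w^\top\zeta>1)$. Then
\begin{equation}\label{eq:cones}
V(x)=\sum_iG_i(v_i(x)),\quad V(y)\geq\sum_iG_i(v_i(y)).
\end{equation}
Fix $i$ and a two-dimensional subspace $\Pi$ containing $v_i(x)$ and $v_i(y)$. For a unit vector $\theta\in\Pi$, the set
\[
F_\theta=\{z\in\Pi^\perp:\theta+z\in\mathcal C_i\}
\]
is empty or is an intersection of at most $m$ half-spaces. Because $\mathcal C_i$ is a cone, its section over $r\theta$ is $rF_\theta$. Let $p_\theta(r)$ be the standard Gaussian measure of this section in $\Pi^\perp$. It is smooth for $r>0$.

Polar coordinates in $\Pi$ give $G_i(w)=\int\Psi_\theta(w^\top\theta)\,d\theta$ for $w\in\Pi$. Here $d\theta$ is arc length, $\Psi_\theta(u)=0$ for $u\leq0$, and
\[
\Psi_\theta(u)=\frac1{2\pi}\int_{1/u}^\infty re^{-r^2/2}p_\theta(r)\,dr\quad\text{for }u>0.
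\]
With $r=1/u$,
\begin{align*}
2\pi\Psi_\theta'(u)&=r^3e^{-r^2/2}p_\theta(r),\\
2\pi\Psi_\theta''(u)&=r^4e^{-r^2/2}\big[(r^2-3)p_\theta(r)-rp_\theta'(r)\big].
\end{align*}
Since $|rp_\theta'(r)|\leq2d$, the function $\Psi_\theta$ is twice continuously differentiable on $\RR$.

Put $\Gamma=C_1\ell$. For $r\geq2$, Lemma~\ref{lem:scale} applied to $rF_\theta$ bounds the bracket from below by
\[
\inf_{p>0}\Big(\frac{r^2}{4}p-\Gamma p\log\frac ep\Big)=-\Gamma e^{-r^2/(4\Gamma)}.
\]
If $p_\theta(r)=0$, then $p_\theta$ vanishes identically and the bound is trivial. Because $r^4e^{-r^2/2}$ decreases for $r\geq2$, all $u\leq1/T$ satisfy
\[
2\pi\Psi_\theta''(u)\geq-\Gamma T^4e^{-T^2/2-T^2/(4\Gamma)}.
\]

Apply Taylor's formula between $v_i(x)^\top\theta$ and $v_i(y)^\top\theta$, which differ by at most $2/T$, and integrate over $\theta$. The linear term is $g_i(x)^\top(v_i(y)-v_i(x))$. Indeed, both vanish if $v_i(x)=0$. Otherwise, parametrize the line $\{z\in\Pi:v_i(x)^\top z=1\}$ by its length element $dl$. Then $d\theta=dl/(|v_i(x)|r^2)$, which turns the linear term into the expression given by~\eqref{eq:grad}. The remainder is at least $-2\Gamma T^2e^{-T^2/2-T^2/(4\Gamma)}$. Finally,
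\begin{align*}
\Gamma T^2e^{-T^2/2-T^2/(4\Gamma)}&\lesssim\Gamma T^3e^{-T^2/(4\Gamma)}\bPhi(T)\\
&\lesssim\Gamma^{5/2}e^{-T^2/(8\Gamma)}\bPhi(T),
\end{align*}
and $\Gamma^{5/2}\lesssim m$. Summing over $i$ in~\eqref{eq:cones} proves \eqref{eq:tangent} with $c_0=1/(8C_1)$. The last assertion follows from $t^2\geq L$.\hfill$\blacksquare$

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:hull}.}
Suppose first that $\eta_*=\eta$. Let $x=\sum_j\lambda_jx_j$ be a convex combination of designs with $V(x_j)\leq(1-\eta)\varepsilon$. All these points lie in $\{\sigma\leq1/t\}$. Average \eqref{eq:tangent} over $y=x_j$. The linear terms cancel, leaving $V(x)\leq\varepsilon$.

Now suppose that $\eta_*=128\ell/L<1$. Fix $x$, write $\sigma=\sigma(x)$, and let $q(z)$ be the $\Phi(z)$-quantile of $f=\max_iv_i(x)^\top\zeta$. Then $V(x)\leq\bPhi(z)$ if and only if $q(z)\leq1$. Ehrhard's inequality~\cite{E83} implies that $u\mapsto\Phi^{-1}(\PP(f\leq u))$ is concave for every convex function $f$ of $\zeta$. Hence $q$ is convex.

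The union bound and the monotonicity of $e^{z^2/2}\bPhi(z)$ give
\[
\sigma z\leq q(z)\leq\sigma\sqrt{z^2+2\ell}\quad\text{for }z\geq0.
\]
In particular, all slopes of $q$ are at most $\sigma$.

Let $Z$ be a standard normal scalar and define $t_0$ by $\EE[Z\mid Z>t_0]=t$. Since $\EE[Z\mid Z>1]<2$, we have $t_0\geq1$. Mills' inequality then gives $0<t-t_0\leq1/t_0$, so $t_0\geq t/2$. Put $a=4\ell/t_0^2\leq16\ell/L<1/8$. The slopes of $q$ on $[t_0,\infty)$ are at least
\[
\frac{q(t_0)-q(t_0/2)}{t_0/2}\geq(1-a)\sigma.
\]

The quantity $\rho(x)=\EE[q(Z)\mid Z>t_0]$ is the CVaR of $f$ at tail level $\bPhi(t_0)$, so it is convex in $x$~\cite{NS07}. Jensen's inequality and the two slope bounds give
\[
q(t)\leq\rho(x)\leq q(t_0)+\sigma(t-t_0)\leq q(t+2a/t_0).
\]
Moreover,
\[
\bPhi(t+2a/t_0)\geq\varepsilon-2a\varphi(t)/t_0\geq(1-8a)\varepsilon\geq(1-\eta_*)\varepsilon.
\]
Thus the convex set $\{\rho\leq1\}$ contains $\{V\leq(1-\eta_*)\varepsilon\}$ and is contained in $\{V\leq\varepsilon\}$.\hfill$\blacksquare$

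\medskip
\noindent\emph{Proof of Theorem~\ref{thm:alg}.}
(i) Let $x^*$ attain the minimum in the statement. Then $V(x^*)\leq\varepsilon$, so $x^*\in Y$. Given $x_k$, the estimate $\hat g_k$ has mean $g(x_k)$. With $r=1/|v_i(x_k)|\geq t$, its $i$th block has second moment at most
\[
r^2\varphi(r)^2(r^2+d)\leq t^2\varphi(t)^2(t^2+d)\leq G^2/m.
\]
The convex set $v(Y)$ has diameter at most $R$. Let $h=R/(G\sqrt N)$ and $e_k=v(x_k)-v(x^*)$. Projection onto $v(Y)$ is nonexpansive, so
\[
\EE|e_{k+1}|^2\leq\EE|e_k|^2-2h\,\EE[g(x_k)^\top e_k]+h^2G^2.
\]
Summing over $k$ gives
\[
\frac1N\sum_{k=1}^N\EE[g(x_k)^\top e_k]\leq\frac{RG}{\sqrt N}\leq\delta\varepsilon.
\]
By Theorem~\ref{thm:tangent}, $V(x_k)-V(x^*)\leq g(x_k)^\top e_k+\eta\varepsilon$, which proves (i).

(ii) We estimate $V(x)$ for $x\in Y$ as in~\cite{KLM89}. Let $p_i=\bPhi(1/|v_i(x)|)\leq\varepsilon$. If all $p_i$ vanish, then $V(x)=0$. Otherwise choose $i$ with probability proportional to $p_i$, draw $\zeta$ conditioned on $v_i(x)^\top\zeta>1$, and record $\mathbf 1\{\zeta\in\mathcal C_i(x)\}\sum_jp_j$. This variable lies in $[0,m\varepsilon]$ and has mean $V(x)$ by~\eqref{eq:cones}. By Hoeffding's inequality, $O(m^2\delta^{-2}\log(2/\beta'))$ draws give error at most $\delta\varepsilon$ with probability at least $1-\beta'$.

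For each budget, run Algorithm~\ref{alg} independently $r=\lceil\log_2(2(b+1)/\beta)\rceil$ times. Estimate the violation probability of each output with $\beta'=\beta/(2r(b+1))$. Accept the budget if some estimate is at most $(1-\delta)\varepsilon$, and keep that output.

When the estimates are accurate, every kept output is feasible. If $\bar c\geq c^*(\varepsilon')$, then (i) and Markov's inequality show that each run has
\[
V(\hat x)\leq\varepsilon'+2(\eta+\delta)\varepsilon=(1-2\delta)\varepsilon
\]
with probability at least $1/2$. Test the upper end of the cost interval and then perform $b$ bisection steps. With probability at least $1-\beta$, all estimates are accurate and no tested budget $\bar c\geq c^*(\varepsilon')$ is rejected. The output kept at the lowest accepted budget then satisfies (ii). The stated operation count follows from the choices of $r$ and $\beta'$.\hfill$\blacksquare$

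\medskip
\noindent\emph{Proof of Corollary~\ref{cor:mix}.}
By Carath\'eodory's theorem, $x=\sum_j\lambda_jx_j$ is a convex combination of at most $n+1$ designs with $V(x_j)\leq\varepsilon$. Let $V_B$ and $\sigma_B$ denote $V$ and $\sigma$ conditionally on $B$.

Take $w=A^{(i)\top}x_j$. On the event $|B^\top w|>s/t$, we have $\PP(w^\top\xi>s\mid B)\geq\varepsilon$. By~\eqref{eq:scalinglaw}, this event has probability at most $\varepsilon^2$. Hence, outside an event of probability at most $(n+1)m\varepsilon^2$, all $\sigma_B(x_j)$ are at most $s/t\leq1/2$.

For such $B$, the function $\psi(y)=\bPhi(1/\sigma_B(y))$ is convex on $\{\sigma_B\leq1/2\}$ and is at most $V_B(y)$. Apply Theorem~\ref{thm:tangent} to $x$ and $x_j$ with $1/T=\max\{\sigma_B(x),\sigma_B(x_j)\}$; if this maximum is zero, all terms vanish. The error is at most $\eta_s(\psi(x)+\psi(x_j))$, where $\eta_s=C_0m^2\varepsilon^{c_0/(s^2\ell)}$. Averaging over $j$ gives
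\[
V_B(x)\leq(1+2\eta_s)\sum_j\lambda_jV_B(x_j).
\]
Take expectations, bounding $V_B(x)$ by $1$ on the exceptional event.\hfill$\blacksquare$

\medskip
The lower bounds use a family of constraints whose violation probability is strictly concave in the design.

\begin{lemma}\label{lem:gadget}
Let $a\geq2$ and $J\geq3$ be integers, put $T=aJ$, and choose an integer $k$ with $3T^2\leq ka\varphi(a)\leq4T^2$. For independent standard normal scalars $Z,\zeta_1,\ldots,\zeta_k$, let $M=\max_j|\zeta_j|$ and $W=M-Z/J$. For $\tau\in[0,1]$, define
\[
f(\tau)=\PP\Big(Z+\frac{\max\{W,\tau W\}}{8J}>T\Big).
\]
Then $f(\tau)\leq9J^2\bPhi(T)$ and $-f''(\tau)\gtrsim J^{-4}e^{-16J^2}\bPhi(T)$.
\end{lemma}

\begin{proof}
Put $\omega=1/(8J^2)$, and note that $k\bPhi(a)\leq k\varphi(a)/a\leq4J^2$.

\noindent\emph{Upper Bound.}
A violation implies either $Z>T$ or $(1-\omega)(Z-T)>-(M-a)/(8J)$. In both cases, $Z>T-(M-a)_+/(4J)$. The normal hazard rate is at most $2T$ on $(-\infty,T]$, so
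\[
f(\tau)\leq\bPhi(T)\,\EE e^{a(M-a)_+/2}.
\]
For $y\geq0$, we have $\PP(M>a+y)\leq2k\bPhi(a)e^{-ay}$. The expectation is therefore at most $1+8J^2\leq9J^2$.

\noindent\emph{Concavity.}
Let $H=2\Phi-1$. The density of $M$ is $p=2k\varphi H^{k-1}$, and
\[
S(y)\coloneqq\frac{yp'(y)}{p(y)}=-y^2+(k-1)\frac{2y\varphi(y)}{H(y)}.
\]
This function decreases, because $H(y)/(2y\varphi(y))=\int_0^1e^{y^2(1-u^2)/2}du$ increases. Since $k\geq4$, we get $S(y)\geq S(a)\geq3T^2$ for $0<y\leq a$.

Only the region $W<0$ depends on $\tau$. Parametrize it by $Z=r$ and $M=(1-u)r/J$, with $r>0$ and $u\in(0,1)$. A violation occurs there exactly when $r>R\coloneqq T/(1-\tau\omega u)$. Up to an additive constant,
\[
f(\tau)=\int_0^1\!\!\int_R^\infty\frac rJ\,\varphi(r)\,p\Big(\frac{(1-u)r}{J}\Big)\,dr\,du.
\]
Put $y=(1-u)R/J$. Since $\partial_\tau R=\omega uR^2/T$,
\[
-f''(\tau)=\int_0^1\frac{\omega^2u^2R^4}{T^2J}\varphi(R)p(y)\big[3-R^2+S(y)\big]du.
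\]
Here $T^2\leq R^2\leq2T^2$ and $a(1-u)\leq y\leq a$. The bracket is therefore at least $T^2$.

We keep only the range $u\leq T^{-2}$. There $R\leq T+1/T$, so $\varphi(R)\gtrsim\varphi(T)$. On the interval $[a(1-T^{-2}),a]$, we have $\varphi\leq2\varphi(a)$ and $H\geq1/2$. Hence $S\lesssim T^2$ on this interval, and $p(y)\gtrsim p(a)$. Also,
\[
p(a)\geq2k\varphi(a)e^{-4k\bPhi(a)}\geq6TJe^{-16J^2}.
\]
Together these bounds give $-f''(\tau)\gtrsim\omega^2e^{-16J^2}\varphi(T)/T$, and $\varphi(T)/T\geq\bPhi(T)$.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:lower}.}
We use the following consequence of the PCP theorem~\cite{F98}. Consider formulas with $\nu$ variables and three literals per clause, in which every variable occurs in exactly five clauses. For an absolute $\theta\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment fails at least a fraction $\theta$ of the $5\nu/3$ clauses.

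Given such a formula with $\nu$ sufficiently large, set
\[
a=\lceil\sqrt{\log\nu}\rceil,\qquad J=\Big\lceil3\sqrt{K_0(3a^2/2)^{K_1}}\Big\rceil,
\]
and choose $T$ and $k$ as in Lemma~\ref{lem:gadget}. The design is $x=(1,\tau_1,\ldots,\tau_\nu)$. Give the two literals of variable $j$ the values $\tau_j$ and $1-\tau_j$. Let $X$ require that $\tau_j\in[0,1]$ and that the literal values in each clause sum to at least $1$. It contains the point with all $\tau_j=1/2$.

Attach to each of the $2\nu$ literals an independent copy of the constraint in Lemma~\ref{lem:gadget}, with $\tau$ equal to the value of the literal. After division by $T$, each copy consists of $4k$ inequalities of the form $x^\top A^{(i)}\xi\leq1$ with rational data. Thus $m=8k\nu$ and $\log m=(3/2+o(1))a^2$, and the construction takes polynomial time. For large $\nu$, we have $8K\leq J^2\leq17K$.

Define
\[
U(x)=\sum_j[f(\tau_j)+f(1-\tau_j)],\qquad U_0=\nu[f(0)+f(1)].
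\]
By independence, $U-U^2\leq V\leq U$, and $V>0$. Lemma~\ref{lem:gadget} gives, for large $\nu$,
\[
U\leq\bar U\coloneqq18\nu J^2\bPhi(T)\leq e^{-2Ka^2}\leq m^{-K},
\]
and likewise $U_0\leq\bar U$.

Let $\mu=\inf(-f'')$ and $\delta=e^{-C_2K}$. The lemma also gives $\mu\nu\gtrsim J^{-6}e^{-16J^2}\bar U$. We can therefore choose the absolute constant $C_2$ so that $\mu\nu\geq40\delta\bar U/\theta$. For large $\nu$, also $\bar U\leq\delta$. Strong concavity gives $U\geq U_0+\mu\sum_j\tau_j(1-\tau_j)$, and hence
\begin{equation}\label{eq:gap}
V(x)\geq U_0+\delta\bar U\Big(\frac{40}{\theta\nu}\sum_j\tau_j(1-\tau_j)-1\Big).
\end{equation}

For (i), omit the clause inequalities from $X$. The designs with all $\tau_j=0$ and with all $\tau_j=1$ have the same violation probability $\varepsilon\leq U_0$. By~\eqref{eq:gap}, their midpoint has violation probability at least $U_0+9\delta\bar U\geq(1+\delta)\varepsilon$.

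For (ii), suppose the formula is satisfiable, so that $\min_XV\leq U_0$. If $x\in X$ and $V(x)\leq(1+\delta)\min_XV$, then \eqref{eq:gap} implies
\[
\sum_j\tau_j(1-\tau_j)\leq\theta\nu/20.
\]
Round each $\tau_j$ to a nearest integer. In a failed clause, the three literal values are at most $1/2$ and sum to at least $1$. The clause therefore contains a variable with $\tau_j(1-\tau_j)\geq2/9$. There are at most $9\theta\nu/40$ such variables, so at most $9\theta\nu/8<5\theta\nu/3$ clauses fail. Rounding thus distinguishes the two classes of formulas.\hfill$\blacksquare$

\end{document}
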